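# Coherent Information of More Capable Quantum Channels: Superadditivity, and a Factor of Two for Undistillable Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel is more capable if its complementary channel has zero quantum capacity. Its private and quantum capacities then coincide. We ask how far this common value can lie above the single-letter coherent information. If no entanglement can be distilled from the complementary channel even with two-way classical communication, we prove that the ratio is at most two in every dimension. Under the same assumption, the private capacity of the complement is at most half the quantum capacity of the channel, and one half is optimal. We also construct channels whose complements have positive partial transpose and whose ratio is at least $33/32-o(1)$. For each fixed block length, a variant has a gap proportional to the number of input qubits. Hence the single-letter formula for less noisy channels does not extend to more capable channels.

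## I. Introduction

The quantum capacity of a noisy channel is the best rate at which it carries quantum states. Its private capacity is the best rate at which it carries classical messages hidden from the environment. Both are given by entropic optimizations over arbitrarily many channel uses [1–3]. The limit cannot be removed in general [4,5], and no fixed number of uses suffices [6,7]. It can be removed for degradable channels [8].

Watanabe [9] introduced two larger classes, defined through the complementary channel to the environment. A channel is *more capable* if its complement has zero quantum capacity, and *less noisy* if its complement has zero private capacity. He proved that the private and quantum capacities agree in the first class. In the second class, both equal the single-letter coherent information. Less noisy channels that are not degradable have recently been found [10,11].

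The examples given in [9] to separate the two classes are complements of binding entanglement channels [12]. A binding entanglement channel yields no distillable entanglement, but it may still carry private messages [13,14]. This suggests a question that, to our knowledge, has not been studied. How much can entangled inputs raise the coherent information of a more capable channel, and in particular of the complement of a binding entanglement channel?

We obtain two answers. First, if the complement yields no distillable entanglement, the capacity is at most twice the single-letter value. Second, the single-letter value can fall short by a constant fraction, even if the complement has positive partial transpose (PPT). No fixed block length closes the gap for all such channels.

The upper bound comes from an entropy inequality. Less noisy channels have concave coherent information [9, Proposition 3]. We show that an undistillable complement forces concavity up to a factor of two.

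The closest quantitative work is by Hirche and Leditzky [15], who bound differences between capacities by additive terms that depend on the complement. References [16–18] treat the extreme case in which entanglement cannot be distilled with either the receiver or the environment. We know of no earlier dimension-independent bound on the ratio for these channels, and of no earlier more capable channel with superadditive coherent information.

Section II fixes notation and recalls the results we use. Section III states the theorems, Section IV proves them, and Section V lists what remains open.

## II. Preliminaries

All systems are finite dimensional and logarithms are binary. An isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ defines a channel $\mathcal N_B$ and its complement $\mathcal N_E$. We write
$$
I_c(\rho)=H(\mathcal N_B(\rho))-H(\mathcal N_E(\rho)),
$$
and use the same symbol for inputs to several copies. Put
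$$
Q^{(1)}(\mathcal N_B)=\max_\rho I_c(\rho),\qquad
C_p^{(1)}(\mathcal N_B)=\max_{P_U,\{\rho^u\}}[I(U;B)-I(U;E)].
$$
The quantum and private capacities are [1–3]
$$
Q(\mathcal N_B)=\lim_{n\to\infty}\tfrac1nQ^{(1)}(\mathcal N_B^{\otimes n}),\qquad
C_p(\mathcal N_B)=\lim_{n\to\infty}\tfrac1nC_p^{(1)}(\mathcal N_B^{\otimes n}).
$$
If $Q(\mathcal N_E)=0$, then by [9, Proposition 1 and Theorem 1],
$$
C_p^{(1)}(\mathcal N_B^{\otimes n})=Q^{(1)}(\mathcal N_B^{\otimes n})\ \text{ for all } n,\qquad C_p(\mathcal N_B)=Q(\mathcal N_B).\tag{1}
$$

The Choi operator of a map $\Lambda$ is $J_\Lambda=\sum_{i,j}|i\rangle\langle j|\otimes\Lambda(|i\rangle\langle j|)$. Transposition of its input factor is denoted by $\Gamma$, and $\Lambda$ is PPT if $J_\Lambda^\Gamma\ge0$. We abbreviate $\Lambda(|\psi\rangle\langle\psi|)$ to $\Lambda(\psi)$.

If a channel satisfies $J_\Lambda\le cI$, then its output $F$ and any reference $W$ satisfy $\rho_{FW}\le cI\otimes\rho_W$. Consequently
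$$
H(F|W)\ge-\log c.\tag{2}
$$

Let $Q_\leftrightarrow$ be the quantum capacity assisted by two-way classical communication. It vanishes for PPT channels [12]. We also use the fact that every state on $\mathbb C^2\otimes\mathbb C^D$ that is not PPT is distillable [19].

## III. Main Statements

**Definition 1.** The channel $\mathcal N_B$ is *two-way more capable* if $Q_\leftrightarrow(\mathcal N_E)=0$.

Such a channel is more capable, and its tensor powers are again two-way more capable. The class contains the complement of every binding entanglement channel, whether PPT or not.

**Theorem 1.** If $\mathcal N_B$ is two-way more capable, then
$$
Q^{(1)}(\mathcal N_B)\le C_p(\mathcal N_B)=Q(\mathcal N_B)\le 2\,Q^{(1)}(\mathcal N_B)\tag{3}
$$
and
$$
C_p(\mathcal N_E)\le\tfrac12\,Q(\mathcal N_B).\tag{4}
$$
The constant $1/2$ in (4) cannot be lowered, even for PPT channels $\mathcal N_E$.

**Theorem 2.** For every integer $m\ge2$ there is a channel $\mathcal N_B$ with a PPT complement and input dimension $m^22^{3m}$ such that
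$$
Q^{(1)}(\mathcal N_B)\le m+O(\log m),\qquad
\tfrac12Q^{(1)}(\mathcal N_B^{\otimes2})\ge\tfrac{33}{32}\,m-O(1).
$$

**Theorem 3.** There is a constant $c>0$ with the following property. For every $n\ge1$, there are channels $\mathcal N_B$ with PPT complements and arbitrarily large input dimension such that
$$
Q(\mathcal N_B)\ge\max_{1\le j\le n}\tfrac1jQ^{(1)}(\mathcal N_B^{\otimes j})+\frac{c}{n^2}\log\dim\mathcal H_A .
$$

All constants hidden in $O(\cdot)$ are absolute. By (1), Theorems 2 and 3 hold equally for the private information and the private capacity.

No bound of the form (3) holds for arbitrary channels, since $Q^{(1)}=0<Q$ is possible [4]. For a more capable channel, [15, Corollary 2.4] gives $C_p(\mathcal N_E)\le Q(\mathcal N_B)$. Inequality (4) halves this bound for two-way more capable channels. Together with (3), it gives the single-letter bound
$$
C_p(\mathcal N_E)\le Q^{(1)}(\mathcal N_B)
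$$
on the private capacity of every binding entanglement channel $\mathcal N_E$.

Theorems 2 and 3 start from a wiretap channel in which the eavesdropper only obtains measurement outcomes. Non-additivity for wiretap channels with a classical output was shown, by different examples, in [20]. For a complementary pair, however, such outcomes are also available to the receiver, which makes the channel degradable. We conceal them from the receiver by sending them to the environment over a private PPT channel.

## IV. Proof of Theorems

### A. Properties of the coherent information

Suppose that $Q_\leftrightarrow(\mathcal N_E)=0$, and let $\Lambda$ be a tensor power of $\mathcal N_E$. Applying $\Lambda$ to the second part of $|0\rangle|\psi\rangle+|1\rangle|\phi\rangle$ gives an undistillable state, which is PPT by [19]. Hence, for all vectors $\psi,\phi,a,b$,
$$
\bigl|\langle a|\Lambda(|\psi\rangle\langle\phi|)|b\rangle\bigr|
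\le\tfrac12\langle a|\Lambda(\phi)|a\rangle+\tfrac12\langle b|\Lambda(\psi)|b\rangle .\tag{5}
$$
This property passes from $\Lambda$ to $P\Lambda(\cdot)P$ for any projector $P$.

**Lemma 1.** Let $\Lambda$ be a completely positive map satisfying (5). Let $\rho=\sum_i|\phi_i\rangle\langle\phi_i|$ and $\sigma=\Lambda(\rho)$. Put $\phi=\sum_i z_i\phi_i$, where the $z_i$ are independent and uniform on the unit circle. For any Hermitian operator $G$, which may depend on the $z_i$,
$$
\mathbb E\operatorname{Tr}[\Lambda(\phi)G]\le\sqrt{2\operatorname{Tr}\sigma\cdot\mathbb E\operatorname{Tr}[\sigma G^2]} .
$$

*Proof.* Put $\omega_{ij}=\Lambda(|\phi_i\rangle\langle\phi_j|)$ and $\omega=\sum_{i,j}|i\rangle\langle j|\otimes\omega_{ij}\ge0$. By (5),
$$
\sum_{i,j}\langle a_i|\omega_{ij}|a_j\rangle\le\sum_i\langle a_i|\sigma|a_i\rangle
$$
for all vectors $a_i$. This is the reduction criterion $\omega\le I\otimes\sigma$ [21]. With inverses taken on supports, it gives $\omega^{1/2}(I\otimes\sigma^{-1})\omega^{1/2}\le I$.

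Averaging over the phases gives $\mathbb E\,\Lambda(\phi)^2=\sigma^2+\sum_{i\ne j}\omega_{ij}\omega_{ji}$. Therefore
$$
\mathbb E\operatorname{Tr}[\Lambda(\phi)^2\sigma^{-1}]
\le\operatorname{Tr}\sigma+\operatorname{Tr}[\omega^2(I\otimes\sigma^{-1})]\le2\operatorname{Tr}\sigma .
$$
The support of $\Lambda(\phi)$ lies in that of $\sigma$. The claim follows from the Cauchy–Schwarz inequality applied to $\Lambda(\phi)\sigma^{-1/2}$ and $\sigma^{1/2}G$. ∎

**Proposition 1.** If $\mathcal N_B$ is two-way more capable, then every ensemble with average $\bar\rho=\sum_uP_U(u)\rho^u$ satisfies
$$
I_c(\bar\rho)\ge\tfrac12\sum_uP_U(u)\,I_c(\rho^u).
$$

*Proof.* We bound one overlap from both sides.

*Typical projectors.* Take $\ell$ independent copies of the ensemble and of $V$. From now on, $u$ denotes a string of labels and $\rho^u$ the corresponding product state, with outputs $\rho_B^u$ and $\rho_E^u$. Fix $\delta>0$. In terms of the single-copy entropies, set
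$$
s=2^{\ell(H(B)+\delta)},\quad \gamma=2^{-\ell(H(E)-\delta)},\quad
\beta=2^{-\ell(H(B|U)-\delta)},\quad r=2^{\ell(H(E|U)+\delta)} .
$$
Define four spectral projectors:

- $\Pi_B$ selects the eigenvalues of $\bar\rho_B^{\otimes\ell}$ that are at least $1/s$.
- $\Pi_E$ selects the eigenvalues of $\bar\rho_E^{\otimes\ell}$ that are at most $\gamma$.
- $\Pi_B^u$ selects the eigenvalues of $\rho_B^u$ that are at most $\beta$.
- $\Pi_E^u$ selects the eigenvalues of $\rho_E^u$ that are at least $1/r$.

Then $\operatorname{rank}\Pi_B\le s$ and $\operatorname{rank}\Pi_E^u\le r$. By the law of large numbers, each projector accepts with probability $1-o(1)$ on average over $u$.

*The overlap.* Draw $u$. Form a unit vector $\psi$ from the eigenvalue decomposition of $\rho^u$ with random phases, as in Lemma 1. Put
$$
\hat\psi=\Pi_EV^{\otimes\ell}\psi,\qquad \tilde\psi=(\Pi_B^u\otimes\Pi_E^u)V^{\otimes\ell}\psi .
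$$
Let $(u',\phi,\hat\phi,\tilde\phi)$ be an independent copy, and define
$$
\Lambda=\Pi_E\mathcal N_E^{\otimes\ell}(\cdot)\Pi_E,\qquad
Y=\operatorname{Tr}_B|\tilde\psi\rangle\langle\tilde\phi|,\qquad
\Omega=\mathbb E\operatorname{Tr}\bigl[Y^\dagger\Lambda(|\psi\rangle\langle\phi|)\bigr].
$$

*Lower bound.* We have $\Lambda(|\psi\rangle\langle\phi|)=\operatorname{Tr}_B|\hat\psi\rangle\langle\hat\phi|$. Expanding in a product basis gives
$$
\operatorname{Tr}\bigl[Y^\dagger\Lambda(|\psi\rangle\langle\phi|)\bigr]
=\operatorname{Tr}\bigl[\operatorname{Tr}_E|\hat\psi\rangle\langle\tilde\psi|\cdot\operatorname{Tr}_E|\tilde\phi\rangle\langle\hat\phi|\bigr].
$$
By independence, $\Omega=\operatorname{Tr}CC^\dagger$ with $C=\mathbb E\operatorname{Tr}_E|\hat\psi\rangle\langle\tilde\psi|$. Each of the four projectors moves $V^{\otimes\ell}\psi$ by $o(1)$ in mean square. Hence $\operatorname{Tr}\Pi_BC=\mathbb E\langle\tilde\psi|\Pi_B|\hat\psi\rangle\to1$, and
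$$
\Omega\ge\frac{|\operatorname{Tr}\Pi_BC|^2}{\operatorname{rank}\Pi_B}\ge\frac{1-o(1)}{s}.\tag{6}
$$

*Upper bound.* Apply (5) to each term of a singular value decomposition of $Y$. This gives
$$
\bigl|\operatorname{Tr}[Y^\dagger\Lambda(|\psi\rangle\langle\phi|)]\bigr|
\le\tfrac12\operatorname{Tr}\bigl[\Lambda(\phi)\sqrt{YY^\dagger}\bigr]+\tfrac12\operatorname{Tr}\bigl[\Lambda(\psi)\sqrt{Y^\dagger Y}\bigr].
$$
Exchanging the two independent copies replaces $Y$ by $Y^\dagger$, so the two terms have the same mean. Thus $\Omega\le\mathbb E\operatorname{Tr}[\Lambda(\phi)G]$, where $G=\sqrt{YY^\dagger}$.

Fix $u,\psi,u'$. Writing $\tilde\phi_B$ and $\tilde\psi_E$ for the reduced operators, we have
$$
G^2=\operatorname{Tr}_B\bigl[|\tilde\psi\rangle\langle\tilde\psi|(\tilde\phi_B\otimes I)\bigr].
$$
The phase average of $\tilde\phi_B$ is at most $\Pi_B^{u'}\rho_B^{u'}\Pi_B^{u'}\le\beta I$. So the phase average of $G^2$ is at most $\beta\tilde\psi_E$.

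The support of $G$ lies in the range of $\Pi_E^u$. We may therefore apply Lemma 1 to the map $\Pi_E^u\Lambda(\cdot)\Pi_E^u$, with $\sigma_{u'}=\Pi_E^u\Lambda(\rho^{u'})\Pi_E^u$. It bounds the phase average of $\operatorname{Tr}[\Lambda(\phi)G]$ by
$$
\sqrt{2\beta\operatorname{Tr}\sigma_{u'}\cdot\operatorname{Tr}[\sigma_{u'}\tilde\psi_E]} .
$$
Now $\mathbb E_{u'}\sigma_{u'}\le\gamma\Pi_E^u$ and $\operatorname{Tr}\tilde\psi_E\le1$. Averaging over $u'$ with the Cauchy–Schwarz inequality, and then over $u$ and $\psi$, gives
$$
\Omega\le\sqrt{2\beta\cdot\gamma r\cdot\gamma}.\tag{7}
$$

Comparing the exponents in (6) and (7) as $\ell\to\infty$ yields
$$
H(B)-H(E)\ge\tfrac12[H(B|U)-H(E|U)]-3\delta .
$$
Let $\delta\to0$. ∎

**Proposition 2.** If $\mathcal N_B$ is two-way more capable, then every state $\rho$ on $A^n$, with marginals $\rho_1,\dots,\rho_n$, satisfies
$$
I_c(\rho)\le2\sum_{i=1}^nI_c(\rho_i).
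$$

*Proof.* Arrange $\rho^{\otimes\ell}$ as an array with $\ell$ rows and $n$ columns. Permute the systems within each column, independently and uniformly at random. Every resulting state has coherent information $\ell I_c(\rho)$. Let $\bar\rho$ be their average. Proposition 1, applied to $\mathcal N_B^{\otimes n\ell}$, gives
$$
\ell I_c(\rho)\le2I_c(\bar\rho).\tag{8}
$$

The marginal of $\bar\rho$ on column $i$ is $\rho_i^{\otimes\ell}$. Subadditivity therefore gives $H(\bar\rho_B)\le\ell\sum_iH(\mathcal N_B(\rho_i))$.

For the environment we use the Schur–Weyl decomposition $\mathcal H_E^{\otimes\ell}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$ [22]. The $\mathcal P_\lambda$ are inequivalent irreducible representations of the symmetric group, and $\sum_\lambda\dim\mathcal Q_\lambda$ is bounded by a polynomial in $\ell$.

A random permutation measures $\lambda$ and replaces the state on $\mathcal P_\lambda$ by the maximally mixed state. As a channel, it factors through the space $\bigoplus_\lambda\mathcal Q_\lambda$. By data processing, the relative entropy between $\bar\rho_E$ and the product of its column marginals is at most $n\log\sum_\lambda\dim\mathcal Q_\lambda$. That is,
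$$
H(\bar\rho_E)\ge\ell\sum_iH(\mathcal N_E(\rho_i))-o(\ell).
$$
Hence $I_c(\bar\rho)\le\ell\sum_iI_c(\rho_i)+o(\ell)$. Insert this in (8) and let $\ell\to\infty$. ∎

### B. A private PPT channel

The construction below is a many-valued version of the Fourier-twisted private bit of [14]. Fix $m\ge2$ and put
$$
K=2^m,\qquad d=m^2K^2,\qquad h=K\log d .
$$
The input consists of an $m$-qubit register $M$ and a $d$-dimensional register $S$.

**Proposition 3.** There is a PPT channel $\mathcal L_E$ on $MS$, with complement $\mathcal L_B$, that has the following properties.

(i) For every input and every reference $W$, we have $H(B|W)\le h+\log d+1$. If $S$ is maximally mixed and independent of $MW$, then $H(B|W)\ge h+\log d-9$.

(ii) Apply $t$ copies of $\mathcal L_E$ to part of an arbitrary state, and measure the remaining part with outcome $W$. Let $X^t$ be the outcome that would be obtained by instead measuring $M^t$ in the computational basis. Then
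$$
|H(E^tW)-H(X^tW)-th|\le6t .
$$

*Proof.* *Construction.* Label the basis of $M$ by $x=1,\dots,K$. The output $E$ consists of a copy $M'$ of $M$ and of $d$-dimensional registers $E_1,\dots,E_K$.

Label the basis of $SE_1\cdots E_K$ by $b=(b_0,\dots,b_K)\in\mathbb Z_d^{K+1}$. Let $b^{(x)}$ be $b$ with its entries $0$ and $x$ exchanged. With $\zeta=e^{2\pi i/d}$, define unitaries
$$
U_x|b\rangle=\zeta^{f_x(b)}|b^{(x)}\rangle,\qquad f_x(b)=b_x(b_1+\dots+b_{x-1}).
$$
Let $P_y$ project onto the basis vectors with $b_0=b_y$, and put
$$
P=\sum_{x\ne y}|y,x\rangle\langle y,x|_{MM'}\otimes P_y .
$$
The operators
$$
J_{\mathcal V}=d^{-K}\sum_{x,y}|x,x\rangle\langle y,y|_{MM'}\otimes U_xU_y^\dagger,\qquad
J_{\mathcal R}=\frac{P}{(K-1)d^{K-1}}
$$
are positive and have partial trace $I_{MS}$. They therefore define channels $\mathcal V$ and $\mathcal R$. Set
$$
\mathcal L_E=(1-\epsilon)\mathcal V+\epsilon\mathcal R,\qquad\frac{\epsilon}{1-\epsilon}=\frac{K-1}{\sqrt d}.
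$$
Note that $\epsilon\le1/m$ and $\log d\le4m$.

*The PPT property.* Let $x\ne y$. Displaying only the registers $S,E_x,E_y$, the transpose of $U_xU_y^\dagger$ on $S$ is
$$
\sum_b\zeta^{f_x(b)-f_y(b)}|b_y,b_0,b_y\rangle\langle b_x,b_x,b_0| .
$$
Fix all entries of $b$ except $b_x$ and $b_y$. The coefficients then form the matrix $(\zeta^{\pm b_xb_y})$ up to row and column phases, which is $\sqrt d$ times a unitary. The displayed operator is thus $\sqrt d$ times a partial isometry from the range of $P_x$ onto the range of $P_y$.

It follows that $J_{\mathcal V}^\Gamma=J_0+d^{1/2-K}\,\Xi$, where $\Xi$ is Hermitian, $\Xi^2=P$, and
$$
J_0=d^{-K}\sum_x|x,x\rangle\langle x,x|\otimes I .
$$
Since $P$ is diagonal,
$$
J_{\mathcal L_E}^\Gamma=(1-\epsilon)J_0+\epsilon J_1,\qquad
J_1=\frac{P+\Xi}{(K-1)d^{K-1}},\qquad 0\le J_1\le d^{1-K}I.\tag{9}
$$
So $\mathcal L_E$ is PPT.

*Proof of (i).* The channel $\mathcal V$ has $d^{K+1}$ Kraus operators, corresponding to the vectors $d^{-K/2}\sum_x|x,x\rangle\otimes U_x|b\rangle$. The channel $\mathcal R$ has $\operatorname{rank}P=K(K-1)d^K\le d^{K+1}$ Kraus operators. Define $\mathcal L_B$ from these. Its output dimension is at most $2d^{K+1}$, which gives the upper bound.

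Dephasing between the two groups of Kraus operators raises $H(B|W)$ by at most one. It turns $\mathcal L_B$ into $(1-\epsilon)\mathcal V^c\oplus\epsilon\mathcal R^c$, where the superscript denotes the complement.

Unitarity of the $U_x$ gives
$$
\mathcal V^c(|x\rangle\langle y|\otimes I/d)=\delta_{xy}\,I/d^{K+1}.
$$
Under the hypothesis on $S$, the first branch therefore has $H(B|W)=h+\log d$. The operator $J_{\mathcal R^c}$ has the same nonzero eigenvalues as $\mathcal R(I)=d^{1-K}I$. By (2), the second branch has $H(B|W)\ge h-\log d$. The total loss is at most $1+2\epsilon\log d\le9$.

*Proof of (ii).* The operators $J_0$ and $J_1$ are the Choi operators of channels $\mathcal L_0$ and $\mathcal L_1$. The channel $\mathcal L_0$ measures $M$ and appends a maximally mixed state of entropy $h$.

By (9), the joint output is unchanged if we transpose the whole input state, transpose the measurement, and replace each $\mathcal L_E$ by $(1-\epsilon)\mathcal L_0+\epsilon\mathcal L_1$. The distribution of $X^tW$ is also unchanged. The output is thus a mixture over the set $F$ of positions at which $\mathcal L_1$ acts.

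For fixed $F$, the entropy is
$$
H(X_{F^c}W)+(t-|F|)h+H(E_F|E_{F^c}W).
$$
By (2) and (9), the last term is at least $|F|(h-\log d)$. By dimension counting, it is at most $|F|(h+m)$. Also $0\le H(X^tW)-H(X_{F^c}W)\le|F|m$.

The entropy for fixed $F$ is therefore within $5m|F|$ of $H(X^tW)+th$. Finally, $\mathbb E|F|\le t/m$, and forgetting $F$ adds between $0$ and $t$ to the entropy. ∎

### C. Properties of random measurements

The next two lemmas are standard in substance. The one-qubit case of the first appears in [23]. The second is the usual second-moment calculation of decoupling [24].

**Lemma 2.** Measure each qubit of a $q$-qubit state $\rho$ in an independent, uniformly random Pauli basis. Let $\Theta$ be the bases and $X$ the outcomes. Then
$$
q-H(X|\Theta)\le\tfrac13\,[q-H(\rho)].
$$

*Proof.* The function $g(v)=1-H(\frac{1+v}2,\frac{1-v}2)$ is a power series in $v^2$ with nonnegative coefficients and no constant term. A Bloch vector $\mathbf v$ therefore satisfies $g(v_1)+g(v_2)+g(v_3)\le g(|\mathbf v|)$. This is the case $q=1$.

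For qubits $A_1,\dots,A_q$, this case and data processing give
$$
H(X_i|X^{i-1}\Theta)\ge\tfrac23+\tfrac13H(A_i|X^{i-1}\Theta^{i-1})\ge\tfrac23+\tfrac13H(A_i|A^{i-1}).
$$
Sum over $i$. ∎

**Lemma 3.** Apply a uniformly random Clifford unitary to the $m$-qubit register of a state $\rho_{MW}$. Then measure its first $k$ qubits, keeping the outcome in place. The outcome has mean entropy at least $k-1$, and the resulting state $\rho'_{MW}$ satisfies
$$
\mathbb E\operatorname{Tr}(\rho'_{MW})^2\le2^{-m}\operatorname{Tr}\rho_W^2+2^{-k}\operatorname{Tr}\rho_{MW}^2 .
$$

*Proof.* The Clifford group is a unitary 2-design [25]. For a pure state on $M$, the mean collision probability of the outcome is $(2^{m-k}+1)/(2^m+1)\le2^{1-k}$. Jensen's inequality and concavity of the entropy give the first claim.

For the second claim, take two copies of $M$. Consider the operator that tests equality of the measured qubits and swaps the others. Its average under the unitary is $\alpha I+\alpha'\mathbb F$, where $\mathbb F$ is the full swap. Taking traces against $I$ and $\mathbb F$ gives
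$$
\alpha=\frac{K(1-2^{-k})}{K^2-1}\le2^{-m},\qquad\alpha'=\frac{K^22^{-k}-1}{K^2-1}\le2^{-k}.
$$
The mean purity equals $\alpha\operatorname{Tr}\rho_W^2+\alpha'\operatorname{Tr}\rho_{MW}^2$. ∎

### D. Proof of Theorem 1

Proposition 2 gives $Q^{(1)}(\mathcal N_B^{\otimes n})\le2nQ^{(1)}(\mathcal N_B)$ for all $n$. Together with (1), this proves (3).

For any ensemble on $A^n$, Proposition 1 gives
$$
I(U;E^n)-I(U;B^n)=\sum_uP_U(u)I_c(\rho^u)-I_c(\bar\rho)
\le\tfrac12\sum_uP_U(u)I_c(\rho^u)\le\tfrac12Q^{(1)}(\mathcal N_B^{\otimes n}).
$$
This proves (4).

For optimality, use Proposition 3. It gives $Q(\mathcal L_B)\le\log d+7=2m+O(\log m)$. Each state $|x\rangle\langle x|\otimes I/d$ has coherent information $\log d+O(1)$, while their uniform average has coherent information $\log d-m+O(1)$. Hence $C_p(\mathcal L_E)\ge m-O(1)$. The same ensemble shows that the constant in Proposition 1 is optimal. ∎

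### E. Proof of Theorem 2

The channel acts on $MS$ in one of two ways. All its random choices are copied to both the receiver and the environment.

1. With probability $3/4$, it chooses an independent, uniformly random Pauli basis for each qubit of $M$. It rotates these bases to the computational basis and applies the isometry of Proposition 3.
2. With probability $1/4$, it gives $M$ to the receiver. It measures $S$ in the computational basis and gives the outcome to both parties.

The complement is a direct sum of PPT maps, so it is PPT. The coherent information is the average of its values over the random choices.

For one use, Proposition 3 and Lemma 2 give
$$
I_c(\rho)\le\tfrac34[\log d-H(X|\Theta)]+\tfrac14H(M)+O(1)\le\tfrac34\log d-\tfrac12m+O(1).
$$
Since $\log d=2m+2\log m$, this is the first claim.

For two uses, let $M_1M_2$ consist of $m$ Bell pairs, and let $S_1,S_2$ be independent and maximally mixed. The outcomes on a Bell pair have entropy one if the two Pauli bases agree, and entropy two otherwise. Thus $H(X_1X_2|\Theta)=5m/3$. Proposition 3 gives the following values, each up to $O(1)$.

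| Branches | Probability | Coherent information |
|---|---|---|
| both of type 1 | $9/16$ | $2\log d-5m/3$ |
| one of each type | $6/16$ | $\log d$ |
| both of type 2 | $1/16$ | $0$ |

The average per use is $\frac34\log d-\frac{15}{32}m+O(1)\ge\frac{33}{32}m-O(1)$. ∎

### F. Proof of Theorem 3

We add a branch that penalizes entanglement concentrated on a few uses. Put $p=1/(72n)$ and $k=6pm$, where $m$ is a multiple of $12n$. The channel has four branches, and all random choices again go to both parties.

1. With probability $3p$, it acts as in branch 1 of the preceding proof.
2. With probability $p$, it gives $MS$ to the receiver.
3. With probability $3p$, it applies the operation of Lemma 3 to $M$. The receiver gets the resulting register $\tilde M$ and $S$. The environment gets a copy of the $k$ measured bits.
4. With probability $1-7p$, it applies a random Clifford unitary to $M$, followed by the isometry of Proposition 3.

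The complement is PPT.

*Reduction to two entropy deficits.* Consider $j$ uses. Let $T_i$ be the set of uses that take branch $i$, and let $t_i=|T_i|$. Define
$$
D_E=t_1m-H(X_{T_1}|\Theta),\qquad D_B=(t_2+t_3)m-H(M_{T_2}\tilde M_{T_3}),
$$
where the last entropy is averaged over the Clifford unitaries.

By Proposition 3(ii), and by the first claim of Lemma 3 applied conditionally on earlier outcomes, the environment has mean entropy
$$
(t_1+t_4)(h+m)+t_3k-D_E+O(j).
$$
By Proposition 3(i), the receiver has mean entropy at most
$$
(t_1+t_4)h+j\log d+(t_2+t_3)m-D_B+O(j).
$$
Consequently
$$
I_c(\rho)\le j\mu+\mathbb E[D_E-D_B]+O(j),\tag{10}
$$
where $\mu=\log d+pm+3p(m-k)-(1-4p)m$. Equality holds in (10), up to $O(j)$, if the registers $S$ are maximally mixed and independent of everything else.

For a set $T$ of uses, write $a(T)=|T|m-H(M_T)\ge0$.

*At most $n$ uses.* Lemma 2 gives $D_E\le a(T_1)/3$. The sets $T_1$ and $T_3$ have the same distribution, and each singleton has probability at most $3p$. Hence
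$$
\mathbb ED_E\le p\sum_ia(\{i\})+\tfrac13\mathbb E\bigl[a(T_3)\mathbf 1_{t_3\ge2}\bigr].
$$
Dephasing $k$ qubits raises the entropy by at most $k$. Together with subadditivity, this gives
$$
\mathbb ED_B\ge p\sum_ia(\{i\})+\mathbb E\max\{a(T_3)-kt_3,\,0\}.
$$
Subtracting, we obtain
$$
\mathbb E[D_E-D_B]\le\tfrac k3\,\mathbb E[t_3\mathbf 1_{t_3\ge2}]\le\tfrac k3\,\mathbb E[t_3(t_3-1)]=18p^3m\,j(j-1).
$$
For $j\le n$, inequality (10) therefore yields
$$
\tfrac1jQ^{(1)}(\mathcal N_B^{\otimes j})\le\mu+\tfrac14p^2m+O(1).\tag{11}
$$

*Many uses.* For $\ell$ uses, $2t_2+t_3$ has mean $5p\ell$. Choose $\ell\ge2$, depending only on $n$, so large that
$$
2t_2+t_3\le6p(\ell-1)\tag{12}
$$
fails with probability at most $p^2/8$. Let $m$ also be a multiple of $\ell-1$. Place $m/(\ell-1)$ Bell pairs between every two of the registers $M$, and take the registers $S$ independent and maximally mixed. Then
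$$
a(T)=\frac{m|T|(|T|-1)}{\ell-1},\qquad\operatorname{Tr}\rho_{M_T}^2=2^{a(T)-|T|m}.
$$

There are $\ell m/2$ Bell pairs. Each contributes one bit to $D_E$ when both ends lie in $T_1$ and their bases agree. This happens with probability $3p^2$, so $\mathbb ED_E=\frac32p^2\ell m$.

Apply the purity bound of Lemma 3 successively to the uses in $T_3$, and use $H(\rho)\ge-\log\operatorname{Tr}\rho^2$. This gives
$$
D_B\le\log\sum_{T\subseteq T_3}2^{a(T_2\cup T)-k|T|}.
$$
When (12) holds,
$$
a(T_2\cup T)-a(T_2)=\frac{m|T|(2t_2+|T|-1)}{\ell-1}\le k|T|,
$$
and hence $D_B\le a(T_2)+\ell$. In every case $D_B\le\ell m$. Since $\mathbb E\,a(T_2)=p^2\ell m$, it follows that $\mathbb ED_B\le\frac98p^2\ell m+\ell$.

The equality case of (10) now gives
$$
Q(\mathcal N_B)\ge\mu+\tfrac38p^2m-O(1).
$$
This exceeds the bound (11) by $p^2m/8-O(1)$. Since $\log\dim\mathcal H_A=3m+2\log m$, the theorem holds with $c=10^{-6}$ for all sufficiently large admissible $m$. ∎

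## V. Conclusion

The coherent information of a more capable channel need not be additive, and no fixed block length determines the capacity throughout the class. If the complement yields no distillable entanglement, one channel use still determines the private and quantum capacities within a factor of two.

Two questions remain open. First, the best constant in (3) lies between $33/32$ and $2$, and we have not determined it. Second, we have not proved a bound of this kind for all more capable channels.

The second question concerns channels with zero quantum capacity outside the PPT class, some of which have positive private capacity [26]. Our proof applies to such a complement only if it is undistillable. A small quantum capacity is not enough for (4). The channels of [27] have $Q\le1$ and $C_p=\log D$, while their complements have quantum capacity at most $\log D$.
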